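# The best possible rate of approximate Gauss–Newton-type methods for a given test function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxed iteratively regularized Gauss–Newton methods with approximate inverses for an equation $F(x)=0$ in Hilbert spaces, where $F'$ is only assumed to be Lipschitz continuous. For every test function, the larger of two consecutive errors is bounded from below by an explicit function of the regularization parameter $\alpha_k$. For every injective linearization with non-closed range, every test function and every sufficiently small geometric sequence $\alpha_k$, we construct an equation on which the bound is attained up to a constant factor. For geometric $\alpha_k$ it follows that the rate $O(\alpha_k^p)$ forces a spectral source condition of order $p$ if $1/2<p\le1$, only one of order $(3p-1)/(2p)$ if $1/3<p<1/2$, and none if $p\le1/3$. When the linearization has non-closed range, the same estimate gives converse and saturation theorems for noisy data, which also cover nonlinear Tikhonov regularization.

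**Key words:** nonlinear ill-posed equation, iterative regularization, Gauss–Newton-type methods, lower bound, source condition, converse theorem.

## 1. INTRODUCTION

Let $H$ and $Y$ be real Hilbert spaces, let $S\subset H$ be open and convex, and let $x^*\in S$ solve

$$F(x)=0. \tag{1}$$

Throughout the paper $F:S\to Y$ is Fréchet differentiable and, for some $L>0$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in S. \tag{2}$$

We write $A=F'(x^*)$ and $B=A^*A$. The iteratively regularized Gauss–Newton method [1] stabilizes each step by drawing it, with a weight $\alpha_k\to0$, towards a test function $u_0\in H$.

Kangro, Kangro and Vaarmann [8] studied this method with a relaxation parameter and an approximate inverse. They proved that $\|x_k-x^*\|=O(\alpha_k)$ for suitable geometric $\alpha_k$, provided that

$$x^*-u_0=Bv \tag{3}$$

with a small element $v$. In both of their experiments $u_0$ had to be fitted to the known solution, and they named the choice of the test function as a remaining problem. We ask what their methods can achieve at best when $u_0$ is arbitrary.

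For linear Tikhonov regularization, the converse and saturation theorems of Groetsch [5] and Neubauer [10] answer this question: the exponent of the rate equals that of the source condition, up to the limit $1$. For nonlinear iterations, Bakushinskii, Kokurin and their co-workers [2,3,9] studied necessary conditions and showed that source conditions which suffice for a power rate are close to necessary for it. Jin [6, Lemma 3.1] proved under (2) that the error of the exact method is comparable to the error for the linearized equation, assuming $u_0-x^*=A^*w$ with $L\|w\|$ small. His saturation theorems for the discrepancy principle [7] assume either this representation with $L\|w\|<1$ or a range invariance condition on $F'$.

We assume no source condition, no smallness condition and no structure beyond (2). The linearized equation then no longer gives a lower bound, because the nonlinearity can speed up the convergence. Theorems 1 and 2 determine by how much. Put

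$$\xi=u_0-x^*,\qquad m(\lambda)=\|E_\lambda\xi\|,$$

where $E_\lambda$ is the spectral projection of $B$ for $[0,\lambda]$. We always suppose that $\xi\ne0$. The condition $m(\lambda)=O(\lambda^\nu)$ follows from $\xi\in\operatorname{Ran}B^\nu$, and it implies $\xi\in\operatorname{Ran}B^{\nu'}$ for $0<\nu'<\nu$. For geometric $\alpha_k$ we obtain the following sharp implications.

| Rate of $\Vert x_k-x^*\Vert$ | What it forces |
|---|---|
| $o(\alpha_k)$ | this rate is impossible |
| $O(\alpha_k)$ | condition (3) for some $v$ |
| $O(\alpha_k^p)$, $1/2<p<1$ | $m(\lambda)=O(\lambda^p)$ |
| $O(\alpha_k^{1/2})$ | $m(\lambda)=O(\sqrt{\lambda\ln(1/\lambda)})$ |
| $O(\alpha_k^p)$, $1/3<p<1/2$ | $m(\lambda)=O(\lambda^{(3p-1)/(2p)})$ |
| $O(\alpha_k^{1/3})$ | nothing |

The first two rows show that there is no equation on which the order proved in [8] can be improved, or reached without (3). The rows with $p>1/2$ are endpoint versions, for inexact methods, of results of the kind found in [2,3,9]. The last three rows differ from the linear theory. To our knowledge they are new, as is the exact bound from which all the rows follow.

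## 2. METHODS AND LOWER BOUND THEOREM

With $M_k=F'^*(x_k)F'(x_k)+\alpha_kI$, the methods of [8] are

$$x_{k+1}=x_k-\varepsilon_kD_k\left[F'^*(x_k)F(x_k)+\alpha_k(x_k-u_0)\right]. \tag{4}$$

We only require that

$$\alpha_k>0,\qquad \varepsilon_k\ge\varepsilon>0,\qquad \|I-D_kM_k\|\le\mu<1. \tag{5}$$

The parameters may be chosen adaptively, at random, or even with knowledge of $x^*$. We call the case $\varepsilon_k=1$, $D_k=M_k^{-1}$ the *exact method*. Let

$$\tau_k=\|x_k-x^*\|,\qquad \kappa=1+\frac{2}{\varepsilon(1-\mu)}.$$

To state the bound, define for $t>0$

$$b(t)=t\|(B+tI)^{-1}\xi\|,\qquad R(t)=\|(B+tI)^{-1/2}\xi\|,\qquad \psi(t)=\frac{b(t)}{1+LR(t)}.$$

Here $b(\alpha)$ is the Tikhonov error for the linearized equation. By the spectral theorem, $R$ decreases, while $b$, $\psi$ and $tR(t)^2$ are nondecreasing. Moreover,

$$b(t)\le\|\xi\|,\qquad b(t)\le\sqrt t\,R(t),\qquad \psi(t)\le\sqrt t/L. \tag{6}$$

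The function $t/(1+LR(t))$ increases continuously from $0$ to $\infty$. Hence the equation

$$t=\alpha\,(1+LR(t)) \tag{7}$$

has a unique solution $t(\alpha)$, and we set

$$\varphi(\alpha)=\psi(t(\alpha))=\alpha\,\|(B+t(\alpha)I)^{-1}\xi\|. \tag{8}$$

The function $\varphi$ depends only on $B$, $\xi$ and $L$. It is nondecreasing and tends to zero with $\alpha$, and $\varphi(\alpha)/\alpha$ is nonincreasing.

**Theorem 1.** *Let (2) and (5) hold. Then every step of (4) with $x_k\in S$ satisfies*

$$\max\{\tau_k,\tau_{k+1}\}\ge\frac{\varphi(\alpha_k)}{4\kappa}.$$

**Remark 1.** The maximum cannot be replaced by $\tau_{k+1}$. Already for $F(x)=x$ on the real line, a single over-relaxed step can land on $x^*$.

The theorem follows from an estimate for one exact step. For later use we allow a perturbation $n$ of the right-hand side of (1).

**Lemma 1.** *Let (2) hold, and let $x\in S$, $y\in H$, $n\in Y$ and $\alpha>0$ satisfy*

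$$F'^*(x)\left[F(x)-n+F'(x)(y-x)\right]+\alpha(y-u_0)=0. \tag{9}$$

*Put $e=\max\{\|x-x^*\|,\|y-x^*\|\}$. Then for every $t\ge\max\{t(\alpha),L\|n\|\}$,*

$$4e\ge\min\left\{\frac{\sqrt t}{L},\ \left\|(B+tI)^{-1}(\alpha\xi+A^*n)\right\|\right\}.$$

*Proof.* We may take $x^*=0$ and suppose that $s=Le/\sqrt t\le1/4$. Put

$$\Delta=F'(x)-A,\qquad r=F(x)-F'(x)x,\qquad r_1=r+\Delta y.$$

By (2), $\|\Delta\|\le Le$, $\|r\|\le\frac12Le^2$ and $\|r_1\|\le\frac32Le^2$. Denote the square bracket in (9) by $\ell$. Then

$$\ell=F'(x)y+r-n=Ay+r_1-n,\qquad F'^*(x)\ell=\alpha(\xi-y). \tag{10}$$

We first estimate $\ell$. Since $\langle\xi,y\rangle\le R(t)\|(B+tI)^{1/2}y\|$, relation (10) gives

$$\begin{aligned}\|\ell\|^2&=\alpha\langle\xi-y,y\rangle+\langle\ell,r-n\rangle\\&\le\alpha R(t)\left(\|Ay\|+\sqrt t\,e\right)+\|\ell\|\left(\tfrac12Le^2+\|n\|\right).\end{aligned}$$

From $t\ge t(\alpha)$ we have $\alpha\le t$ and $L\alpha R(t)\le t$. Also $\|Ay\|\le\|\ell\|+\frac32Le^2+\|n\|$. Therefore $z=L\|\ell\|/t$ satisfies

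$$z^2\le\left(z+\tfrac32s^2+1+s\right)+z\left(\tfrac12s^2+1\right)\le\tfrac{65}{32}z+\tfrac{43}{32},$$

and so $z\le2.6$.

Relation (10) also yields

$$\alpha\xi+A^*n=(B+\alpha I)y+A^*r_1+\Delta^*\ell.$$

This is the usual comparison with the linearized equation, cf. [7], but we apply $(B+tI)^{-1}$ to it instead of $(B+\alpha I)^{-1}$. Using $\alpha\le t$ and $\|(B+tI)^{-1}A^*\|\le1/(2\sqrt t)$, we obtain

$$\left\|(B+tI)^{-1}(\alpha\xi+A^*n)\right\|\le e\left(1+\tfrac34s+z\right)\le4e.\qquad\square$$

*Proof of Theorem 1.* Let $y$ solve (9) with $x=x_k$, $n=0$ and $\alpha=\alpha_k$. Then $x_{k+1}-x_k=\varepsilon_kD_kM_k(y-x_k)$, and (5) gives

$$\|y-x_k\|\le\frac{\tau_k+\tau_{k+1}}{\varepsilon(1-\mu)}.$$

Hence $e\le\kappa\max\{\tau_k,\tau_{k+1}\}$. Lemma 1 with $t=t(\alpha_k)$, together with (6) and (8), gives $4e\ge\varphi(\alpha_k)$. $\square$

We next show that the bound is attained, whatever the test function.

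**Theorem 2.** *Let $A:H\to Y_0$ be a bounded injective linear operator between Hilbert spaces with non-closed range, regarded as an operator into $Y=Y_0\oplus\mathbb R^2$. Let $x^*\ne u_0$ and $L>0$ be given. Then there is $\bar\alpha>0$ with the following property. For every nonincreasing positive sequence $\alpha_k\to0$ with $\alpha_0\le\bar\alpha$, there is an operator $F:H\to Y$ such that*

*(a) $F'$ is bounded, satisfies (2) on $H$, and $F'(x^*)=A$;*

*(b) $x^*$ is the only solution of (1), and $\inf\{\|F(x)\|:\|x-x^*\|=\rho\}=0$ for every $\rho>0$;*

*(c) the exact method started at $x_0=u_0$ satisfies*

$$\tau_{k+1}\le C\varphi(\alpha_k),\qquad k=0,1,\ldots,$$

*with an absolute constant $C$.*

**Remark 2.** Property (b) says that the nonlinear equation is still ill-posed. If $\alpha_{k+1}\ge\beta\alpha_k$, then (c) gives $\max\{\tau_k,\tau_{k+1}\}\le C\beta^{-1}\varphi(\alpha_k)$ for $k\ge1$, which matches Theorem 1.

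*Proof.* Take $x^*=0$. It suffices to obtain $\tau_{k+1}\le2\varphi(\alpha_k)$ with a Lipschitz constant $C_0L$, where $C_0\ge1$ is absolute. Indeed, we can then apply this result with $L/C_0$ in place of $L$. The corresponding solution $\tilde t$ of (7) satisfies $\tilde t\le t(\alpha)\le C_0\tilde t$, so by (8) the corresponding function $\tilde\varphi$ is at most $C_0\varphi$.

Since its range is not closed, $A$ is not bounded below on any closed subspace of finite codimension.

If $LR(t)\le1$ for all $t$, we take $F=A$. Then $\tau_{k+1}=b(\alpha_k)\le b(t(\alpha_k))\le2\varphi(\alpha_k)$. Otherwise we choose $\bar\alpha$ with $LR(t(\bar\alpha))\ge1$. We shall prescribe the iterates and then modify $A$ near each of them.

*The iterates.* Put

$$t_k=t(\alpha_k),\qquad h_k=\alpha_k(B+t_kI)^{-1}\xi,\qquad \varphi_k=\|h_k\|=\varphi(\alpha_k).$$

Start from $x_0=\xi$. Given $x_0,\ldots,x_k$, choose a unit vector $w_k$ orthogonal to these points and to $h_k$, with $\|Aw_k\|\le L\varphi_k$. Set

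$$x_{k+1}=h_k+\varphi_kw_k.$$

Then $\|x_{k+1}\|=\sqrt2\,\varphi_k\to0$ and $\varphi_k\le\|x_k\|$.

For $j<i$, taking the inner product with $w_{i-1}$ gives $\|x_i\|\le\sqrt2\,\|x_i-x_j\|$. It follows that

$$\|x_i\|+\|x_j\|\le(1+2\sqrt2)\|x_i-x_j\|.$$

Hence the closed balls $U_k$ with centres $x_k$ and radii $\|x_k\|/5$ are pairwise disjoint.

*The local modifications.* Let $f_1,f_2$ be an orthonormal basis of the summand $\mathbb R^2$, and put

$$\ell_k=Ah_k+L\varphi_k^2f_1.$$

By (7) and $LR(t_k)\ge1$, we have $L\alpha_kR(t_k)\ge t_k/2$. Thus

$$\|Ah_k\|^2+t_k\varphi_k^2=\alpha_k^2R(t_k)^2\ge\frac{t_k^2}{4L^2}.$$

One of the two terms on the left is at least $t_k^2/(8L^2)$, and in either case $\|\ell_k\|\ge t_k/(8L)$. Define

$$d_k=t_kh_k-\alpha_kx_{k+1},\qquad \Delta_kx=\frac{\langle d_k,x\rangle}{\|\ell_k\|^2}\,\ell_k.$$

Since $d_k=(t_k-\alpha_k)h_k-\alpha_k\varphi_kw_k$, we have $\|d_k\|\le t_k\varphi_k$ and $\|\Delta_k\|\le8L\varphi_k$. Moreover,

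$$(A+\Delta_k)^*\left(\ell_k+L\varphi_k^2f_2\right)=Bh_k+d_k=\alpha_k(\xi-x_{k+1}). \tag{11}$$

Consider the affine map

$$g_k(x)=\Delta_k(x-x_{k+1})+(\ell_k-Ax_{k+1})+L\varphi_k^2f_2.$$

We have $\|\ell_k-Ax_{k+1}\|\le2L\varphi_k^2$, and $\|x-x_{k+1}\|\le3\|x_k\|$ on $U_k$. Therefore

$$\|g_k(x)\|\le27L\|x_k\|^2,\qquad \|g_k'(x)\|\le8L\|x_k\|,\qquad x\in U_k. \tag{12}$$

*The operator.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$, is positive on $[0,1)$ and vanishes on $[1,\infty)$. Set

$$F(x)=Ax+\sum_{k\ge0}\chi\!\left(\frac{25\|x-x_k\|^2}{\|x_k\|^2}\right)g_k(x).$$

The $k$th term is supported in $U_k$. By (12), its derivative of order $j=0,1,2$ is bounded by an absolute multiple of $L\|x_k\|^{2-j}$. The supports are disjoint and the sum is locally finite away from $0$, so $\|F''(x)\|\le C_0L$ for $x\ne0$.

Since $\|x\|\ge\frac45\|x_k\|$ on $U_k$, we also have $F(x)-Ax=O(\|x\|^2)$ and $F'(x)-A=O(\|x\|)$. Thus $F'(0)=A$, and $F'$ is bounded and $C_0L$-Lipschitz on $H$.

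In the interior of $U_k$ the $f_2$-component of $F$ is positive, and outside these interiors $F=A$. Hence $0$ is the only solution. A sphere $\|x\|=\rho$ meets only finitely many of the balls, and $F(x)=Ax$ at those of its points that are orthogonal to their centres. This proves (b).

Finally, near $x_k$ we have

$$F(x)=(A+\Delta_k)(x-x_{k+1})+\ell_k+L\varphi_k^2f_2.$$

So (11) is exactly equation (9) for $x=x_k$, $y=x_{k+1}$, $\alpha=\alpha_k$ and $n=0$. The prescribed points are therefore the iterates of the exact method, and $\tau_{k+1}=\sqrt2\,\varphi_k$. $\square$

## 3. CONVERSE THEOREMS

Suppose that $\alpha_k\to0$ and $\beta\alpha_k\le\alpha_{k+1}\le\alpha_k$ for some $\beta>0$. If a method (4), (5) gives $\tau_k=O(\alpha_k^p)$, then Theorem 1 and the monotonicity of $\varphi$ yield $\varphi(\alpha)=O(\alpha^p)$. The same holds with $o$ in place of $O$. Conversely, if $\varphi(\alpha)=O(\alpha^p)$, then the equation of Theorem 2 has $\tau_k=O(\alpha_k^p)$. The table in the Introduction thus reduces to the following statement, in which $\alpha$ and $\lambda$ tend to zero.

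**Theorem 3.** *The function $\varphi$ has the following properties.*

*(a) $\varphi(\alpha)^3/\alpha\to\|E_0\xi\|/L^2$.*

*(b) For $1/3<p<1/2$, $\varphi(\alpha)=O(\alpha^p)$ if and only if $m(\lambda)=O(\lambda^{(3p-1)/(2p)})$.*

*(c) If $\varphi(\alpha)=O(\alpha^{1/2})$, then $m(\lambda)^2=O(\lambda\ln(1/\lambda))$. If $m(\lambda)^2\asymp\lambda\ln(1/\lambda)$, then $\varphi(\alpha)\asymp\alpha^{1/2}$.*

*(d) For $1/2<p<1$, $\varphi(\alpha)=O(\alpha^p)$ if and only if $m(\lambda)=O(\lambda^p)$.*

*(e) $\varphi(\alpha)/\alpha$ has a limit in $(0,\infty]$, which is finite if and only if $\xi\in\operatorname{Ran}B$.*

**Remark 3.** The borderline cases occur. For $A=\operatorname{diag}(2^{-j})$ in $\ell^2$, the choice $\xi_j=4^{-\nu j}$ gives $m(\lambda)\asymp\lambda^\nu$. The choice $\xi_j=\sqrt j\,2^{-j}$ gives $m(\lambda)^2\asymp\lambda\ln(1/\lambda)$. So neither the exponents nor the logarithm in the table can be improved.

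*Proof.* Splitting the spectral integral for $b(t)^2$ at the points $2^jt$ gives

$$\tfrac14m(t)^2\le b(t)^2\le4\sum_{j\ge0}4^{-j}m(2^jt)^2. \tag{13}$$

In particular, for $0<\nu<1$ the conditions $m(t)=O(t^\nu)$ and $b(t)=O(t^\nu)$ are equivalent, as is known from [10]. We shall also use the identity

$$\frac{d}{dt}R(t)^2=-\frac{b(t)^2}{t^2}. \tag{14}$$

For $t=t(\alpha)$, relations (7) and (8) give

$$\frac{\varphi(\alpha)}{\alpha^p}=\frac{b(t)}{t^p(1+LR(t))^{1-p}}. \tag{15}$$

Both $b(t)$ and $\sqrt t\,R(t)$ tend to $\|E_0\xi\|$. If this number is positive, (a) follows from (15). If it is zero, we use $\varphi(\alpha)^3/\alpha\le b(t)/L^2$, which follows from (6) and (15). Assertion (e) follows from (8) by monotone convergence in the spectral integral.

Now let $1/3<p<1$. Since $1+LR(t)\asymp R(t)$ on $(0,1]$, the relation $\varphi(\alpha)=O(\alpha^p)$ is equivalent to

$$b(t)\le c\,t^pR(t)^{1-p},\qquad 0<t\le1, \tag{16}$$

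with some constant $c$. If (16) holds, then (14) gives

$$-\frac{d}{dt}R(t)^{2p}\le pc^2t^{2p-2}.$$

Integrating over $[t,1]$ and substituting the result in (16), we obtain

$$\begin{array}{lll}
R(t)=O(1), & b(t)=O(t^p) & \text{if } p>1/2,\\[2pt]
R(t)=O(\ln(1/t)), & b(t)^2=O(t\ln(1/t)) & \text{if } p=1/2,\\[2pt]
R(t)=O(t^{(2p-1)/(2p)}), & b(t)=O(t^{(3p-1)/(2p)}) & \text{if } p<1/2.
\end{array}$$

By (13), this proves the necessity statements in (b), (c) and (d).

For the converse in (d), $b(t)=O(t^p)$ implies (16) because $R(t)\ge R(1)$. In (b), we have $b(t)^p=O(t^{(3p-1)/2})$, while (6) gives $b(t)^{1-p}\le t^{(1-p)/2}R(t)^{1-p}$. The product of these two estimates is (16).

In the second part of (c), relation (13) gives $b(t)^2\asymp t\ln(1/t)$. Then (14) gives $R(t)\asymp\ln(1/t)$, and the assertion follows from (15). $\square$

Lemma 1 also applies to the perturbed equation $F(x)=n$. Define

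$$\mathcal E(\delta)=\sup_{\|n\|\le\delta}\ \inf\ \max\{\|x-x^*\|,\|y-x^*\|\},$$

where the infimum is taken over all $\alpha>0$, $x\in S$ and $y\in H$ that satisfy (9).

Every stationary point $x\in S$ of the Tikhonov functional $\|F(x)-n\|^2+\alpha\|x-u_0\|^2$ satisfies (9) with $y=x$. Hence $\mathcal E(\delta)$ is a lower bound for the worst-case error of such points under any parameter choice rule. As in the proof of Theorem 1, $\mathcal E(\delta)/\kappa$ is a worst-case lower bound for the larger of the last two errors of (4), applied to $F-n$, under any stopping rule.

**Theorem 4.** *Let (2) hold. For every nonzero $\lambda$ in the spectrum of $B$,*

$$\mathcal E\left(\sqrt\lambda\,\psi(\lambda)\right)\ge\frac{\psi(\lambda)}{20}. \tag{17}$$

*If the range of $A$ is not closed, then the following assertions hold as $\delta\to0$.*

*(a) If $\mathcal E(\delta)=o(\delta^{1/2})$, then $\xi\in\operatorname{Ran}B^\nu$ for every $0<\nu<1/2$.*

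*(b) If $\mathcal E(\delta)=O(\delta^{2p/(2p+1)})$ with $1/2<p<1$, then $m(\lambda)=O(\lambda^p)$.*

*(c) If $\mathcal E(\delta)=O(\delta^{2/3})$, then $\xi\in\operatorname{Ran}B$. The relation $\mathcal E(\delta)=o(\delta^{2/3})$ is impossible.*

*Proof.* We choose the perturbation as in the linear theory [4,10]; see also [7]. Let $P$ be the spectral projection of $B$ for $[\lambda/2,2\lambda]$, and let $g\in\operatorname{Ran}P$ be a unit vector with $P\xi=\|P\xi\|g$. Put

$$\delta=\sqrt\lambda\,\psi(\lambda),\qquad n=\delta\,\frac{Ag}{\|Ag\|}.$$

By (6), $L\delta\le\lambda$. For all $t>0$, the vectors $\alpha(B+tI)^{-1}\xi$ and $(B+tI)^{-1}A^*n$ have a nonnegative inner product. The norm of their sum is therefore at least the norm of either.

Let (9) hold. If $t(\alpha)\ge\lambda$, then Lemma 1 with $t=t(\alpha)$ gives $4e\ge\psi(t(\alpha))\ge\psi(\lambda)$. If $t(\alpha)<\lambda$, we use the lemma with $t=\lambda$. Since $\|Bg\|\ge\|Ag\|^2\ge\lambda/2$,

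$$\|(B+\lambda I)^{-1}A^*n\|\ge\frac{\delta\sqrt{\lambda/2}}{3\lambda}\ge\frac{\psi(\lambda)}5.$$

Hence $4e\ge\psi(\lambda)/5$, which proves (17).

If the range of $A$ is not closed, the nonzero spectrum $\Sigma$ of $B$ accumulates at $0$. By (17), the relation $\mathcal E(\delta)=O(\delta^{2p/(2p+1)})$ implies

$$b(\lambda)=O(\lambda^pR(\lambda)),\qquad \lambda\to0,\ \lambda\in\Sigma, \tag{18}$$

and the same holds with $o$ in place of $O$. To bridge the gaps in $\Sigma$, put

$$\omega(t)=\sup\left\{\frac{m(\lambda)^2}{\lambda R(\lambda)^2}:\lambda\in\Sigma,\ \lambda\le t\right\}\le4.$$

By (13) and (18), $\omega(t)=o(1)$ in case (a), and $\omega(t)=O(t^{2p-1})$ in case (b).

For any $t>0$, let $\lambda$ be the largest point of $\Sigma\cap(0,t]$. Then

$$m(t)^2=m(\lambda)^2\le\omega(t)\,\lambda R(\lambda)^2\le\omega(t)\,tR(t)^2.$$

Using (13), (14) and the monotonicity of $R$, we find

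$$-\frac{d}{dt}\ln R(t)^2=\frac{b(t)^2}{t^2R(t)^2}\le\frac4t\sum_{j\ge0}2^{-j}\omega(2^jt).$$

In case (a) the right-hand side is $o(1/t)$. Hence $R(t)=O(t^{-\eta})$ and $m(t)=O(t^{1/2-\eta})$ for every $\eta>0$.

In case (b) the right-hand side is $O(t^{2p-2})$, which is integrable at $0$. Hence $R$ is bounded and $m(t)=O(t^p)$.

In case (c), $R$ is bounded by the argument for (b). Then (18) shows that $\|(B+\lambda I)^{-1}\xi\|$ stays bounded along a sequence $\lambda\to0$, so $\xi\in\operatorname{Ran}B$. With $o(\delta^{2/3})$ this norm would tend to zero, which contradicts $\xi\ne0$. $\square$

**Remark 4.** In (a), $o$ cannot be replaced by $O$. Take $x^*=0$, $F(x)=(Ax,\frac L2\|x\|^2)$ and any $\xi\notin\operatorname{Ran}A^*$. Given $n=(n_1,n_2)$ with $\|n\|\le\delta$, let

$$\alpha=\delta^2,\qquad x_t=(B+tI)^{-1}(\alpha\xi+A^*n_1).$$

Since $\|x_t\|\to\infty$ as $t\to0$, the equation $t=\alpha+\frac12L^2\|x_t\|^2-Ln_2$ has a positive root. For this root, $x=y=x_t$ satisfies (9). If $t\le\delta$, the equation for $t$ gives $\|x_t\|=O(\sqrt\delta)$. If $t>\delta$, the same follows from $\|x_t\|\le\delta^2\|\xi\|/t+\delta/(2\sqrt t)$. Thus $\mathcal E(\delta)=O(\sqrt\delta)$, however rough $\xi$ is.

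## 4. TEST PROBLEMS

The first problem is the Powell singular function used in [8],

$$F(x)=\left(x_1+10x_2,\ \sqrt5\,(x_3-x_4),\ (x_2-2x_3)^2,\ \sqrt{10}\,(x_1-x_4)^2\right),$$

with $x^*=0$. The range of $B$ is the plane spanned by $(1,10,0,0)$ and $(0,0,1,-1)$. With $u_0$ in this plane and $\alpha_k=c\beta^k$, the errors reported in [8] fall by a factor close to $\beta$ per step, down to $\beta=0.3$. The unregularized method has the factor $0.5$.

For every $u_0$ outside the plane, however close to it, $E_0\xi\ne0$. Theorems 1 and 3(a) then give

$$\limsup_{k\to\infty}\tau_k^{1/k}\ge\beta^{1/3}$$

for all starting points and all $\varepsilon_k$, $D_k$ satisfying (5). Since $0.3^{1/3}>0.66$, the asymptotic advantage over the unregularized method is lost for every value of $\beta$ tested in [8].

The second problem shows that the exponent in Theorem 3(b) also occurs for a simple operator that does not depend on the sequence $\alpha_k$. In $H=Y=\ell^2$, let

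$$F(x)_j=s_jx_j+\tfrac12x_j|x_j|,\qquad s_j=2^{-j},\qquad u_0=(s_j^{2\nu})_{j\ge1},\qquad 0<\nu<\tfrac12.$$

This operator is injective, $x^*=0$, and (2) holds with $L=1$. We have $m(\lambda)\asymp\lambda^\nu$, so the exact method has the order $\alpha_k^\nu$ on the linearized equation.

**Proposition 1.** *Let $p=1/(3-2\nu)$. Apply (4) to this problem with $x_0=u_0$, $D_k=M_k^{-1}$, $0<\varepsilon\le\varepsilon_k\le1$ and $\alpha_k=c\beta^k$, where $c>0$ and $1-\varepsilon/2<\beta^p<1$. Then $\tau_k=O(\alpha_k^p)$.*

*Proof.* The coordinates decouple. Fix one of them, and write $s=s_j$ and $u=s^{2\nu}$. The exact step sends $x\ge0$ to

$$T(x)=\frac{\frac12(s+x)x^2+\alpha u}{(s+x)^2+\alpha}\ge0.$$

Put $\gamma=\min\{u,(\alpha u)^{1/3}\}$. We claim that $s+T(x)\ge\gamma/4$. This is clear if $s\ge\gamma$. If $s<\gamma$, we use $\alpha u\ge\gamma^3$, $\alpha u\ge\alpha\gamma$, and the inequality $2a^3+3\ge(a+1)^2$ for $a\ge0$. They give

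$$4T(x)\ge\frac{2x^3+3\gamma^3+\alpha\gamma}{(x+\gamma)^2+\alpha}\ge\gamma.$$

Each new iterate is a convex combination of $x$ and $T(x)$, and $\gamma$ does not increase with $k$. By induction, every iterate satisfies $x\ge0$ and $s+x\ge\gamma/4$. Treating the two possible values of $\gamma$ separately, we obtain for the iterates

$$0\le T(x)\le\frac x2+\min\left\{16(\alpha u)^{1/3},\ \frac{\alpha u}{s^2}\right\}.$$

We use the first entry of the minimum when $s_j\le\alpha^p$, and the second otherwise. Both resulting series are geometric. Since $1+2\nu p=3p$, the $\ell^2$-norm of the last term is at most $c_\nu\alpha^p$. Therefore

$$\tau_{k+1}\le(1-\varepsilon/2)\tau_k+c_\nu\alpha_k^p,$$

and the assertion follows from $1-\varepsilon/2<\beta^p$. $\square$

For example, with $\nu=1/4$ the nonlinear term improves the order from $\alpha_k^{1/4}$ to $\alpha_k^{2/5}$. By Theorems 1 and 3(b), no operator satisfying (2) with the same $B$ and $\xi$ gives a larger exponent.

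## 5. CONCLUDING REMARKS

For an injective linearization with non-closed range and small geometric $\alpha_k$, the function $\varphi(\alpha_k)$ is the best order of accuracy that the family (4) can sustain with a given test function. Relaxation and approximate inversion subject to (5) affect only the constant in the lower bound. In particular, no tuning of these parameters can replace condition (3) in the theorem of [8].

These results describe the best case. They do not assert that the method converges on a given equation when the test function is poor. The operator in Theorem 2 depends on the sequence $\alpha_k$, and Proposition 1 removes this dependence only for one family of problems. We do not know whether it can be removed for all $B$ and $\xi$.
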